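# Anytime Last Iterates of Stochastic Gradient Descent in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic subgradient descent is usually run with steps $\eta_t\asymp t^{-1/2}$, or $\eta_t\asymp t^{-1}$ under strong convexity, and stopped at an unplanned time. The classical guarantees for its last iterate exceed the optimal rates by a factor $\log n$. Dewasurendra (2026) removed this factor in fixed dimension for exact subgradients and left the stochastic case open. We remove it for i.i.d. convex Lipschitz losses. For a $\mu$-strongly convex risk and $\eta_t=1/(\mu t)$, the last iterate has excess risk $O(d(d+\log(1/\delta))L^2/(\mu n))$ with probability $1-\delta$. For a convex risk on a bounded domain, the square-root schedule attains the corresponding $n^{-1/2}$ rate. Both results follow from a suffix-to-last conversion whose error does not depend on the length of the suffix. The proof forms convex combinations of iterates in which the accumulated noise cancels, and shows that a large rise in risk would create too many nearly obtuse vectors.

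## 1 Introduction

Shamir (2012) asked whether stochastic gradient descent needs averaging to reach the rate $1/n$ on nonsmooth strongly convex problems, such as support vector machines. With the standard schedules, the last iterate has error $O(\log n/n)$ in that setting and $O(\log n/\sqrt n)$ without strong convexity (Shamir and Zhang, 2013). Both bounds are tight when the dimension grows with $n$ (Harvey et al., 2019). A schedule tuned to the horizon avoids the loss (Jain et al., 2021). No predetermined horizon-free schedule attains either optimal rate uniformly in the dimension (Kornowski and Shamir, 2026; arXiv:2612.41420).

Koren and Segal (2020) asked what happens when the dimension is fixed. For exact subgradients the logarithm disappears. Beretta et al. (2026b) proved this for constant steps, and Dewasurendra (2026) proved it for the standard decreasing schedules.

Noise can invalidate that conclusion. Under a variance bound alone, a logarithm occurs in dimension one (Beretta et al., 2026a). Even for bounded unbiased noise, the best constant step in the plane has error of order $\sqrt{\log n/(n\log\log n)}$ (Beretta et al., 2026c). Positive results need more structure. They are known for constant steps, under additive i.i.d. noise in dimension one (Beretta et al., 2026a) and in the statistical learning model with dimension-dependent constants (arXiv:2612.11644).

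We settle the horizon dependence of the standard decreasing schedules in the learning model. Each update uses a fresh convex Lipschitz loss. The gradient noise may depend on the iterate and may be discrete or degenerate. No smoothness is assumed.

**Contributions.** Write $\Delta$ for excess risk. For every deterministic nonincreasing schedule and every $s<n$, we prove that with probability at least $1-\delta$,

$$\Delta(x_n)\le 2\Delta(x_s)+Cd\{d+\log(1/\delta)\}L^2\eta_s. \tag{1}$$

The conversion behind (1) gives two anytime rates.

- On a domain of diameter $D$, the schedule $\eta_t=\alpha D/(L\sqrt t)$ has expected error $O((\alpha^{-1}+\alpha d^2)DL/\sqrt n)$.
- Under strong convexity, both $\eta_t=1/(\mu t)$ and $\eta_t=2/\{\mu(t+1)\}$ have expected error $O(d^2L^2/(\mu n))$.

Thus, for learning problems in fixed dimension, the optimal rates require neither averaging nor knowledge of the horizon. We do not claim that the factor $d^2$ is sharp.

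## 2 Setting

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed, and convex. The losses $f_t=f(\cdot\,;\xi_t)$ come from i.i.d. samples $\xi_t$. They are jointly measurable, convex, and pointwise integrable on a fixed open convex neighborhood of $\mathcal X$. Their subgradients at points of $\mathcal X$ have norm at most $L$. The risk $F=\mathbb Ef_t$ has a minimizer $x^*$ over $\mathcal X$, and $\Delta(x)=F(x)-F(x^*)$.

Given $x_1\in\mathcal X$ and deterministic positive steps, the method chooses any measurable $g_t\in\partial f_t(x_t)$ and sets

$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t). \tag{2}$$

Let $\mathcal F_t$ be the history before $\xi_t$ is drawn. The letter $C$ denotes a universal constant that may change between occurrences.

Every subgradient of $F$ at $x^*$ is the mean of a measurable selection of subgradients of the losses (Bertsekas, 1973). By optimality of $x^*$, there are therefore i.i.d. vectors $a_t=a(\xi_t)\in\partial f_t(x^*)$ with $\langle\mathbb Ea_t,x-x^*\rangle\ge0$ on $\mathcal X$. Write

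$$f_t(x)=f_t(x^*)+\langle a_t,x-x^*\rangle+h_t(x),\qquad b_t=a_t-\mathbb Ea_t. \tag{3}$$

On $\mathcal X$, the remainder $h_t$ is nonnegative and $2L$-Lipschitz, and $\mathbb Eh_t(x)\le\Delta(x)$. The vectors $b_t$ are i.i.d., centered, and bounded by $2L$.

For $z\in\mathcal X$, put $e_t(z)=f_t(x_t)-f_t(z)-\Delta(x_t)+\Delta(z)$. Nonexpansiveness of the projection gives

$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\eta_t\{\Delta(x_t)-\Delta(z)+e_t(z)\}+\eta_t^2L^2. \tag{4}$$

If $z$ is $\mathcal F_t$-measurable, then $e_t(z)$ is conditionally centered and $|e_t(z)|\le2L\|x_t-z\|$. By Hoeffding's lemma it is conditionally sub-Gaussian with variance proxy $L^2\|x_t-z\|^2$.

## 3 A Stochastic Conversion

**Theorem 1 (Suffix-to-last conversion).** *Suppose $\eta/4\le\eta_t\le\eta$ for $s\le t<n$, and let*

$$G=\min_{z\in\mathcal X}\left\{\Delta(z)+\frac{\|x_s-z\|^2}{2\sum_{t=s}^{n-1}\eta_t}\right\}. \tag{5}$$

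*For every $\delta\in(0,1)$, with probability at least $1-\delta$ given $\mathcal F_s$,*

$$\Delta(x_n)\le G+Cd\eta L^2\left\{d+\log\frac1\delta+\log\left(1+\frac{G}{\eta L^2}\right)\right\}. \tag{6}$$

*Consequently, on the same event,*

$$\Delta(x_n)\le2G+Cd\{d+\log(1/\delta)\}\eta L^2. \tag{7}$$

**Corollary 2 (Nonincreasing steps).** *If the steps are nonincreasing, then (1) holds with probability at least $1-\delta$ given $\mathcal F_s$.*

The proof of Theorem 1 uses four lemmas, stated here and proved in the appendices. Appendix F proves the corollary.

### 3.1 The envelope

Condition on $\mathcal F_s$ and rescale so that $L=\eta=1$. Define

$$T_t=1+\sum_{r=t}^{n-1}\eta_r,\qquad M_t=\min_{z\in\mathcal X}\left\{\Delta(z)+\frac{\|x_t-z\|^2}{2T_t}\right\}. \tag{8}$$

Let $z_t$ be the minimizer, and put

$$q_t=\|x_t-z_t\|^2/T_t,\qquad w_t=\eta_t/T_{t+1}.$$

Then $M_s\le G$, and Lipschitz continuity gives $\Delta(x_n)\le M_n+1/2$. Since $w_t\le1$, we also have $w_t/2\le\log(T_t/T_{t+1})\le w_t$.

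Set

$$\lambda=A_0\{d+\log(1/\delta)+\log(1+M_s)\}. \tag{9}$$

The universal constant $A_0$ is chosen last, and no other constant depends on it. Below, $H$ is any number with $\lambda\le H\le e^\lambda$. Probabilities in statements about a stopping time $\tau\ge s$ are conditional on $\mathcal F_\tau$, on the event $\tau\le n$.

We use the maximal Azuma inequality in its vector form (Pinelis, 1994). Let $Y_r$ be martingale differences with $\|Y_r\|\le\rho$, where $\rho$ is $\mathcal F_\tau$-measurable. With probability at least $1-2e^{-\lambda}$,

$$\Big\|\sum_{r\in I}\eta_rY_r\Big\|\le3\rho\sqrt{\lambda T_\tau}\quad\text{for every interval }I\subseteq[\tau,n). \tag{10}$$

If a bound on a martingale difference needs a condition known at time $r$, we multiply that difference by the indicator of the condition.

Call time $t$ *calm* if $q_t\le10^8\lambda$, and *restless* otherwise.

**Lemma 3 (Growth).** *For a stopping time $\tau$ and $y>0$, with probability at least $1-e^{-y}$, every $t\ge\tau$ satisfies*

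$$M_t\le M_\tau+\frac12\sum_{r=\tau}^{t-1}w_r\mathbf 1\{r\text{ is calm}\}+4y\le M_\tau+\log\frac{T_\tau}{T_t}+4y. \tag{11}$$

The logarithm in (11) is the usual horizon loss. We use it to show that well-separated levels are reached on very different time scales. The next lemma lets us observe each level at a calm time.

**Lemma 4 (Overshoot).** *Suppose $M_s<\ell\le H-10\lambda$. Let $\sigma$ be the first calm time with $M_t\ge\ell$, or $\infty$ if there is none. With probability at least $1-e^{-\lambda}$, we have $M_t<\ell+10\lambda$ for all $t\le\min\{\sigma,n\}$.*

### 3.2 Cancelling the noise

Let $S_t=\sum_{r=t}^{n-1}\eta_rb_r$. Put $J=\lceil A_1\lambda\rceil$, where $A_1$ and a second constant $K\ge16$ are supplied by Lemma 5. The *window* of a stopping time $\tau$ with $T_\tau\ge16K^J$ consists of

$$U_j=T_\tau K^{-j},\qquad t_j=\min\{t:T_t\le U_j\},\qquad B_j=\{t:U_j/2<T_t\le U_j\}$$

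for $0\le j\le J$. Each block has $\sum_{t\in B_j}\eta_t\ge U_j/4$. For $j<J$, let $\bar x_j$ and $\bar S_j$ be the $\eta_t$-weighted averages of $x_t$ and $S_t$ over $B_j$.

**Lemma 5 (Cancellation).** *There are universal $A_1$ and $K$ such that, with probability at least $1-e^{-\lambda}$,*

$$\operatorname{dist}\big(S_t,\operatorname{conv}\{\bar S_0,\dots,\bar S_{J-1}\}\big)\le C\lambda\quad\text{for all }t\ge t_J.$$

**Lemma 6 (A calm window).** *There is a universal $A_2\ge1$ with the following property. Let $\tau$ be a calm stopping time with $M_\tau\le H$ and $T_\tau\ge16K^J$. Each statement below fails with probability at most $C\lambda e^{-\lambda}$.*

1. *We have $\|x_n-x_\tau\|^2\le A_2\lambda T_\tau$, and $\Delta(\bar x_j)\le M_\tau+A_2\lambda$ for all $j<J$.*
2. *For a given $\mathcal F_\tau$-measurable $p\in\mathcal X$ with $\Delta(p)\le M_\tau-A_2\lambda$, every $t\in B_0\cup\dots\cup B_{J-1}$ satisfies*

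$$\langle x_n-x_t+S_t,\ x_n-p\rangle\le CH\lambda\|x_n-p\|. \tag{12}$$

Without $S_t$, inequality (12) would say that two terminal displacements are nearly obtuse. Lemma 5 supplies averaging weights that remove this term.

### 3.3 Proof of Theorem 1

Choose a universal $A\ge28+4A_2$ such that $e^{A\lambda/2}\ge16K^J$ whenever $\lambda\ge1$. Put

$$\Lambda=A\lambda,\qquad m=8d+2,\qquad\ell_i=M_s+i\Lambda,\qquad H=\ell_{m+2}.$$

For large $A_0$, we have $\lambda\le H\le e^\lambda$. For $1\le i\le m+1$, let $\sigma_i$ be the first calm time with $M_t\ge\ell_i$, and write $\Theta_i=T_{\sigma_i}$.

We next define comparison points. Let $i\le m-1$. Suppose that $\sigma_i$ has a window and that $t_J\le\sigma_{i+2}\le n$ for this window. Choose, measurably, probability weights $\alpha_j$ minimizing $\|\sum_{j<J}\alpha_j(\bar S_j-S_{\sigma_{i+2}})\|$. Set

$$p_i=\sum_{j<J}\alpha_j\bar x_j,\qquad v_i=x_n-p_i.$$

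The differences $\bar S_j-S_{\sigma_{i+2}}$ involve only samples drawn before $\sigma_{i+2}$. Hence $p_i$ is known at time $\sigma_{i+2}$.

Apply the following results wherever their hypotheses hold:

- Lemma 4 at each level $\ell_i$ with $i\le m+1$.
- Lemma 3 with $y=\lambda$, inequality (10) with $Y_r=b_r$, Lemma 5, and Lemma 6(1), at each $\sigma_i$.
- Lemma 6(2) at $\sigma_i$ with $p=p_l$, for each $l\le i-2$.

The total failure probability is at most $C\lambda^3e^{-\lambda}\le\delta$. Suppose that all these conclusions hold and, for a contradiction, that $M_n\ge H$.

By Lemma 4, every $\sigma_i$ is finite and

$$\ell_i\le M_{\sigma_i}<\ell_i+10\lambda. \tag{13}$$

The times $\sigma_i$ are therefore strictly increasing. Lemma 3 gives

$$\Theta_i/\Theta_{i+1}\ge e^{\Lambda-14\lambda}\ge e^{\Lambda/2}\ge16K^J. \tag{14}$$

So each $\sigma_i$ with $i\le m$ has a window with $t_J\le\sigma_{i+1}$, and all the points $p_i$ are defined. Convexity, (13), and Lemma 6(1) give $\Delta(p_i)\le\ell_i+\Lambda/2$.

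Using $p_i$ as a candidate in the definition of $M_{\sigma_{i+1}}$ yields $\|x_{\sigma_{i+1}}-p_i\|^2\ge\Lambda\Theta_{i+1}$. Lemma 6(1) at $\sigma_{i+1}$ then gives

$$\|v_i\|\ge(\sqrt A-\sqrt{A_2})\sqrt{\lambda\Theta_{i+1}}\ge\sqrt{\Theta_{i+1}}. \tag{15}$$

Now take $l\le i-2$. Average (12), with $p=p_l$, using the weights that define $p_i$. By Lemma 5 and (10), the averaged noise has norm at most $C\lambda+6\sqrt{\lambda\Theta_{i+2}}$. Together with (14) and (15), this gives

$$\langle v_i,v_l\rangle\le CH\lambda\sqrt{\Theta_{i+2}}\,\|v_l\|\le CH\lambda e^{-\Lambda/4}\|v_i\|\|v_l\|\le\frac{\|v_i\|\|v_l\|}{2d}.$$

The last step uses $H\le e^\lambda$, $\Lambda\ge28\lambda$, and $\lambda\ge A_0d$.

The odd indices $1,3,\dots,8d+1$ give $4d+1$ nonzero vectors whose pairwise cosines are at most $1/(2d)$. Lemma 9 in Appendix A allows only $4d$. Hence $M_n<H$, and

$$\Delta(x_n)\le M_s+(8d+4)A\lambda+1/2.$$

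Undoing the rescaling proves (6). For (7), use $\log(1+y)\le y/a+\log a$, valid for $y\ge0$ and $a\ge1$, with $a=Cd$. $\square$

## 4 Convex Anytime Rates

**Corollary 7 (The square-root schedule).** *Suppose $\mathcal X$ has diameter at most $D$, and let $\eta_t=\alpha D/(L\sqrt t)$ with $\alpha>0$. For every $n\ge4$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta(x_n)\le\frac{DL}{\sqrt n}\left[\frac2\alpha+C\alpha d\{d+\log(1/\delta)\}\right]. \tag{16}$$

*In particular, $\alpha=1/d$ gives $\mathbb E\Delta(x_n)\le CdDL/\sqrt n$.*

*Proof.* Take $s=\lfloor n/2\rfloor$. The suffix steps differ by a factor of at most two, and their sum is at least $\alpha D\sqrt n/(2L)$. Choosing $z=x^*$ in (5) gives $G\le DL/(\alpha\sqrt n)$. Apply (7), and integrate the tail for the expectation. $\square$

The diameter assumption matters. On the whole real line, the square-root schedule can lose a logarithm even under bounded additive i.i.d. noise (Beretta, Cesari, and Colomboni, 2026).

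## 5 Strongly Convex Anytime Rates

Suppose now that $F$ is $\mu$-strongly convex on $\mathcal X$. The individual losses need only be convex.

**Theorem 8 (The standard strongly convex schedules).** *Let $\eta_t=1/(\mu t)$ or $\eta_t=2/\{\mu(t+1)\}$. For every initialization, every $n\ge4$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta(x_n)\le\frac{Cd\{d+\log(1/\delta)\}L^2}{\mu n}. \tag{17}$$

*Consequently, $\mathbb E\Delta(x_n)\le Cd^2L^2/(\mu n)$.*

*Proof.* Take $s=\lfloor n/2\rfloor$. The suffix steps differ by a factor of at most two and sum to at least $1/(2\mu)$. Thus $G\le\mu\|x_s-x^*\|^2$. Appendix F shows that, with probability at least $1-\delta/2$,

$$\mu\|x_s-x^*\|^2\le\{2+4\log(2/\delta)\}\eta_{s-1}L^2.$$

Apply (7) with failure probability $\delta/2$, and use $\eta_{s-1}\le C/(\mu n)$. Integrating the tail gives the expectation. $\square$

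An example is the regularized hinge loss used by Pegasos (Shalev-Shwartz et al., 2011). If the features have norm at most $R$, take $\mathcal X$ to be the ball of radius $R/\mu$ and $L=2R$. The last iterate then has expected error $O(d^2R^2/(\mu n))$ for every data distribution.

## 6 Discussion

Table 1 compares the expected errors under the standard schedules. The rates $n^{-1/2}$ and $n^{-1}$ are the minimax rates of stochastic convex optimization, already in dimension one (Nemirovski and Yudin, 1983).

**Table 1:** Last-iterate upper bounds, with problem scales and universal constants suppressed.

| Setting | Dimension-free | Exact subgradients (Dewasurendra, 2026) | I.i.d. convex losses (this paper) |
|---|---|---|---|
| Convex, $t^{-1/2}$ | $\log n/\sqrt n$ | $d/\sqrt n$ | $d^2/\sqrt n$ |
| Strongly convex, $t^{-1}$ | $\log n/n$ | $d/n$ | $d^2/n$ |

**Relation to the deterministic argument.** Beretta et al. (2026b) and Dewasurendra (2026) obtain obtuse vectors from last exits of objective levels. Two things obstruct that argument under noise. Last exits are not stopping times, and noise can dominate the displacement on every time scale. We use first passages at calm times and cancel the noise by averaging. These averages occur only in the proof. Lemma 4 avoids a union bound over time scales, which would leave a $\log\log n$ term.

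**Why the learning model matters.** Decomposition (3) splits the noise into an i.i.d. linear part and a remainder whose variance is controlled by the excess risk. A general unbiased oracle has no such decomposition. Theorem 1 is false for those oracles, even with bounded noise, because its constant-step case would contradict Beretta et al. (2026c).

**Other updates.** The proof of Theorem 1 uses the algorithm only through (4). It therefore also covers the stochastic proximal point method. Indeed, the proximal three-point inequality gives (4) after using $f_t(x_{t+1})\ge f_t(x_t)-L\|x_{t+1}-x_t\|$.

**Limits.** One factor of $d$ counts nearly obtuse vectors, and the other is the spacing between levels. The deterministic lower bounds show that a general conversion needs at least one such factor. We do not close the gap between $d$ and $d^2$. The high-probability bounds hold at each fixed $n$, not simultaneously over all $n$, and the steps must be deterministic.

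## 7 Conclusion

For i.i.d. convex Lipschitz losses in fixed dimension, the last iterate of stochastic subgradient descent attains the optimal horizon rates under the standard decreasing schedules. The risk cannot climb through many separated levels, because each climb leaves a nearly obtuse direction once the noise is cancelled. The sharp dependence on dimension remains open.

## References

arXiv:2612.11644. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. Preprint.

arXiv:2612.41420. Optimal last-iterate rates for strongly convex stochastic gradient descent. Preprint.

Beretta, G., Cesari, T., and Colomboni, R. (2026). The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one. *arXiv:2610.30143*.

Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. (2026a). New bounds for the last iterate of the stochastic subgradient method. *arXiv:2606.24879*.

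Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. (2026b). A minimax analysis of the last iterate of the subgradient method in finite dimension. *arXiv:2607.15980*.

Beretta, G., Cesari, T., Colomboni, R., and Paudice, A. (2026c). Sharp last-iterate bounds for the stochastic subgradient method. *arXiv:2611.27922*.

Bertsekas, D. P. (1973). Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 12.

Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29.

Delsarte, P., Goethals, J.-M., and Seidel, J. J. (1977). Spherical codes and designs. *Geometriae Dedicata*, 6.

Dewasurendra, P. (2026). Anytime last iterates in fixed dimension. Preprint.

Eldan, R. (2014). Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 50.

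Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. In *Conference on Learning Theory*.

Jain, P., Nagaraj, D. M., and Netrapalli, P. (2021). Making the last iterate of SGD information theoretically optimal. *SIAM Journal on Optimization*, 31.

Koren, T. and Segal, S. (2020). Open problem: Tight convergence of SGD in constant dimension. In *Conference on Learning Theory*.

Kornowski, G. and Shamir, O. (2026). Gradient descent's last iterate is often (slightly) suboptimal. *arXiv:2604.13870*.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

Shalev-Shwartz, S., Singer, Y., Srebro, N., and Cotter, A. (2011). Pegasos: Primal estimated sub-gradient solver for SVM. *Mathematical Programming*, 127.

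Shamir, O. (2012). Open problem: Is averaging needed for strongly convex stochastic gradient descent? In *Conference on Learning Theory*.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*.

Tikhomirov, K. and Youssef, P. (2017). When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull? *Annals of Probability*, 45.

## A Nearly Obtuse Vectors

**Lemma 9.** *If $N$ unit vectors in $\mathbb R^d$ have pairwise inner products at most $\varepsilon=1/(2d)$, then $N\le4d$.*

*Proof.* Their Gram matrix $\Gamma$ is positive semidefinite, with trace $N$ and rank at most $d$. Hence $\sum_{i,j}\Gamma_{ij}\ge0$ and $\sum_{i,j}\Gamma_{ij}^2\ge N^2/d$. The product $(\Gamma_{ij}+1)(\Gamma_{ij}-\varepsilon)$ is nonpositive off the diagonal. Summing over all entries gives $N^2/d-\varepsilon N^2\le2N$. $\square$

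## B Envelope Estimates

Appendices B–E use the normalization of Section 3.1. Optimality of $z_t$ gives

$$\Delta(x)\ge\Delta(z_t)+\langle x_t-z_t,x-z_t\rangle/T_t\qquad(x\in\mathcal X). \tag{18}$$

Taking $x=x_t$ gives $\Delta(x_t)-\Delta(z_t)\ge q_t$. Hence $\|x_t-z_t\|\le T_t$, $q_t\le\min\{T_t,\Delta(x_t)\}$, and $\Delta(x_t)-M_t\ge q_t/2$. By definition, $q_t\le2M_t$.

Use $z_t$ as a candidate for $M_{t+1}$ and apply (4). The result is

$$M_{t+1}-M_t\le w_t\{M_t-\Delta(x_t)-e_t(z_t)+1/2\}. \tag{19}$$

Since $T_t\le2T_{t+1}$, this increment is at most $5$. If $M_t\le H$, it is also at most $5\sqrt{H/T_{t+1}}$. The conditional variance proxy of $w_te_t(z_t)$ is at most $2w_tq_t$.

*Proof of Lemma 3.* By (19),

$$\mathbb E\big[e^{(M_{t+1}-M_t)/4}\mid\mathcal F_t\big]\le\exp\{w_t(1/8-q_t/16)\}\le\exp\big(w_t\mathbf 1\{t\text{ is calm}\}/8\big).$$

Apply the maximal inequality to the resulting nonnegative supermartingale. The second inequality in (11) follows from $w_r/2\le\log(T_r/T_{r+1})$. $\square$

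**Lemma 10 (One suffix).** *For a stopping time $\tau$, with probability at least $1-e^{-\lambda}$,*

$$\max_{t\ge\tau}\|x_t-z_\tau\|^2\le20(q_\tau+\lambda)T_\tau,\qquad\sum_{t=\tau}^{n-1}\eta_t|\Delta(x_t)-M_\tau|\le20(q_\tau+\lambda)T_\tau. \tag{20}$$

*Proof.* Drop the subscript $\tau$ from $z,q,T$, and let $\rho=\max_{t\ge\tau}\|x_t-z\|$. Use the exponential supermartingale for $-2\sum\eta_re_r(z)$ with parameter $1/(4T)$. With the stated probability, for all $t$,

$$-2\sum_{r=\tau}^{t-1}\eta_re_r(z)\le\frac1{2T}\sum_{r=\tau}^{t-1}\eta_r^2\|x_r-z\|^2+4\lambda T\le\rho^2/2+4\lambda T.$$

By (18), $\Delta(x_r)-\Delta(z)\ge-\rho\sqrt{q/T}$. Summing (4) therefore gives

$$\begin{aligned}\|x_t-z\|^2+2\sum_{r=\tau}^{t-1}\eta_r\{\Delta(x_r)-\Delta(z)\}_+&\le qT+2\rho\sqrt{qT}+\rho^2/2+5\lambda T\\&\le5(q+\lambda)T+3\rho^2/4.\end{aligned}$$

Maximizing over $t$ proves the first bound. The weighted positive parts then sum to at most $10(q+\lambda)T$. The weighted negative parts sum to at most $\rho\sqrt{qT}\le5(q+\lambda)T$. Finally, $M_\tau-\Delta(z)=q/2$. $\square$

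## C Restless Times

*Scale $j$* is the set of times with $2^j\le T_t<2^{j+1}$. Scales decrease as time advances. The weights $w_t$ in two adjacent scales sum to at most $2\log8<5$.

**Lemma 11.** *For $k\ge\lambda$, the expected number of scales containing a restless time with $\Delta(x_t)\le k$ is at most $C3^d\log k$.*

*Proof.* Let $\tau_1$ be the first such time. Let $\tau_{i+1}$ be the first such time with $T_t\le T_{\tau_i}/k^4$. Each selected time accounts for at most $C\log k$ scales.

Put $N=3^d+1$. We show that $\mathbb P(\tau_N\le n\mid\mathcal F_{\tau_1})\le1/2$. The argument can be restarted at any $\tau_i$, so the expected number of selected times is at most $2N$.

Consider $\tau=\tau_i$, and drop the subscript $\tau$ from $z,q,T$. Then $10^8\lambda<q\le\min\{k,T\}$. Let $y_i$ be the $\eta_t$-weighted average of the iterates with $t\ge\tau$ and $T_t>T/8$. Their total weight is at least $7T/8$, and $y_i$ is known at time $\tau_{i+1}$.

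At each finite $\tau_i$ with $i\le N$, require the following:

- Lemma 10, which gives $\|x_t-z\|\le5\sqrt{qT}$ for $t\ge\tau$.
- Inequality (10) for $e_r(z)$, with $\rho=10\sqrt{qT}$.
- Inequality (10) for $e_r(p)$, with $\rho=2(\|x_\tau-p\|+6\sqrt{qT})$, for all $p\in\{x_{\tau_l},y_l:l<i\}$.

These fail with total probability at most $CN^2e^{-\lambda}\le1/2$. Suppose they all hold and $\tau_N\le n$.

Sum (4) with comparator $z$ over the times defining $y_i$, and use (18). This gives

$$\tfrac74\langle x_\tau-z,y_i-z\rangle\le qT+T+60T\sqrt{q\lambda}\le1.05\,qT.$$

Thus $\langle x_\tau-z,x_\tau-y_i\rangle\ge0.4\,qT$, and $\|x_\tau-y_i\|\ge0.4\sqrt{qT}$. One of the two points $x_\tau,y_i$, call it $c_i$, therefore satisfies

$$\|u_i\|\ge0.2\sqrt{qT},\qquad u_i:=x_n-c_i.$$

By (20) and convexity, both points have excess risk at most $30k$.

Let $l<i$. The separation of the selected times gives $\|u_l\|\ge k^2\sqrt T$. So the radius used in (10) for $e_r(c_l)$ is at most $4\|u_l\|$. For any $t\ge\tau$, summing (4) from $t$ to $n-1$ gives

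$$\begin{aligned}2\langle x_n-x_t,u_l\rangle&=\|x_n-c_l\|^2-\|x_t-c_l\|^2+\|x_n-x_t\|^2\\&\le161\,kT+24\|u_l\|\sqrt{\lambda T}\le26\|u_l\|\sqrt{\lambda T}.\end{aligned}$$

The point $c_i$ is a convex combination of these iterates. Hence

$$\langle u_i,u_l\rangle\le65\sqrt{\lambda/q}\,\|u_i\|\|u_l\|\le\tfrac12\|u_i\|\|u_l\|.$$

The $N$ normalized vectors are at mutual distance at least one. A volume comparison permits at most $3^d$ such unit vectors, a contradiction. $\square$

*Proof of Lemma 4.* Let $\hat\sigma$ be the minimum of $\sigma$, $n+1$, and the first time with $M_t\ge H$. Every time before $\hat\sigma$ with $M_t\ge\ell$ is restless. For $0<\varepsilon\le1$, let $N(\varepsilon)$ be the expected number of scales containing a time $t<\hat\sigma$ with $M_t\ge\ell+\varepsilon$.

*Step 1: exceptional scales.* Put $k=2^{15}H^2/\varepsilon^2$, and call $t$ *tall* if $\Delta(x_t)>k$. Let $\tau_j$ be the first time before $\hat\sigma$ in scale $j$ with $M_t\ge\ell+\varepsilon/2$, if there is one. Let $I_j$ consist of the times in $[\tau_j,\min\{\hat\sigma,n\})$ that belong to scale $j$ or $j-1$.

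Conditionally on $\mathcal F_{\tau_j}$, summing (19) gives $\mathbb E\sum_{t\in I_j}w_t\Delta(x_t)\le9H$. So the tall times in $I_j$ have expected total $w$-weight at most $9H/k$. The martingale that sums $w_te_t(z_t)$ over these times has variance at most $36H^2/k$.

Call $j$ *exceptional* if $\tau_j$ exists and either this total weight is at least $1/4$, or this martingale reaches $\varepsilon/8$ in absolute value. By the Markov and Doob inequalities, the conditional probability of this is at most

$$36H/k+2304H^2/(k\varepsilon^2)\le1/8.$$

The expected number of exceptional scales is therefore at most $N(\varepsilon/2)/8$.

*Step 2: a recursion for $N$.* Suppose that scale $j$, with $2^j\ge k$, contains a time $t<\hat\sigma$ with $M_t\ge\ell+\varepsilon$. Suppose also that every restless time in scales $j$ and $j+1$ is tall. We claim that $j$ or $j+1$ is exceptional.

Let $r<t$ be the last time with $M_r<\ell+\varepsilon/2$. All times of $(r,t]$ in these two scales are tall. There are two cases.

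- Time $r+1$ belongs to one of these scales. Then $M_{r+1}\le M_r+5\sqrt{H/k}\le\ell+3\varepsilon/4$. At tall times, the predictable part of (19) is negative. So the martingale started in the scale of $r+1$ changes by at least $\varepsilon/4$ between $r+1$ and $t$. That scale is exceptional.
- Time $r+1$ precedes scale $j+1$. Then all of scale $j+1$ is tall and lies in $I_{j+1}$. Its weight is at least $\log(3/2)>1/4$, so it is exceptional.

Lemma 11 counts the scales where the second supposition fails. There are at most $1+\log_2k$ scales with $2^j<k$. Hence

$$N(\varepsilon)\le C3^d\log(2H/\varepsilon)+N(\varepsilon/2)/4.$$

The quantity $\Psi=\sup_{0<\varepsilon\le1}\varepsilon N(\varepsilon)$ is finite, because there are finitely many scales. The recursion gives $\Psi\le C3^d\lambda+\Psi/2$. Therefore $N(1)\le C3^d\lambda$.

*Step 3: the overshoot.* In each scale, mark the first time before $\hat\sigma$ with $\ell+1\le M_t\le\ell+6$, if there is one. Apply Lemma 3 with $y=2\lambda$ at each marked time. The probability that any application fails is at most $N(1)e^{-2\lambda}\le e^{-\lambda}$.

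Suppose none fails, and that $M$ first reaches $\ell+10\lambda$ at a time $t\le\min\{\sigma,n\}$. Its increments are at most $5$. So its current excursion above $\ell+1$ began in a scale with a marked time $\tau$, no later than the start of the excursion. Every calm time in $[\tau,t)$ lies in that scale. Lemma 3 gives

$$M_t\le\ell+6+5/2+8\lambda<\ell+10\lambda,$$

a contradiction. $\square$

## D Noise Cancellation

*Proof of Lemma 5.* Given $\mathcal F_\tau$, the window is deterministic and the vectors $b_r$, $r\ge\tau$, are i.i.d. Define

$$\nu(u)=\mathbb E\langle u,b_r\rangle^2,\qquad\|u\|_*^2=\nu(u)+\|u\|^2/U_J.$$

For $j<J$ and $t\ge t_J$, put

$$Y_j=\frac{\bar S_j-S_{t_{j+1}}}{\sqrt{U_j}},\qquad Z_j=\frac{S_{t_j}-S_{t_{j+1}}}{\sqrt{U_j}},\qquad R_t=\frac{S_{t_J}-S_t}{\sqrt{U_J}}.$$

Both $Y_j$ and $Z_j$ have the form $U_j^{-1/2}\sum_{t_j\le r<t_{j+1}}\beta_rb_r$ with $0\le\beta_r\le\eta_r$. The pairs $(Y_j,Z_j)$ are therefore independent.

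Fix $u$ with $\|u\|_*=1$. After testing against $u$, each of these sums has variance at most one and summands bounded by two. By Bernstein's inequality in its maximal form, each of

$$|\langle u,Y_j\rangle|,\qquad|\langle u,Z_j\rangle|,\qquad\max_{t\ge t_J}|\langle u,R_t\rangle|$$

exceeds $y$ with probability at most $2\exp\{-y^2/(2+2y)\}$.

In $Y_j$, we have $\beta_r=\eta_r$ whenever $U_{j+1}<T_r\le U_j/2$. These steps sum to at least $U_j/4$, and each is at least $1/4$. If $\nu(u)\ge1/2$, then $\langle u,Y_j\rangle$ is centered, has variance at least $1/32$, and has a universally bounded fourth moment. Hölder's inequality gives $\mathbb E\langle u,Y_j\rangle_-\ge4c_0$ for a universal $c_0>0$, where $y_-=\max\{-y,0\}$.

Now apply Bernstein's inequality for independent subexponential variables. Outside probability $Ce^{-c_1J}$,

$$\sum_{j<J}\big(|\langle u,Y_j\rangle|+|\langle u,Z_j\rangle|\big)+\max_{t\ge t_J}|\langle u,R_t\rangle|\le C_0J,$$

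and, if $\nu(u)\ge1/2$,

$$\sum_{j<J}\langle u,Y_j\rangle_-\ge3c_0J.$$

The constants $c_0,c_1,C_0$ are universal and do not depend on $K$.

The first left side is a seminorm in $u$. A $1/2$-net extends its bound to the whole $\|\cdot\|_*$-unit sphere, with $2C_0J$ on the right. The second left side is then $2C_0J$-Lipschitz. A $c_0/(2C_0)$-net extends its bound to all $\|\cdot\|_*$-unit vectors with $\nu(u)\ge1/2$, with $2c_0J$ on the right. Both nets have at most $e^{Cd}$ points. For large $A_1$, these uniform bounds hold with probability at least $1-e^{-\lambda}$.

For $t\ge t_J$,

$$\frac{\bar S_j-S_t}{\sqrt{U_j}}=Y_j+\sum_{j<i<J}K^{-(i-j)/2}Z_i+K^{-(J-j)/2}R_t.$$

Test the last two terms against $u$ with $\|u\|_*=1$, and sum their absolute values over $j$. The total is at most $2C_0J/(\sqrt K-1)$. Choose $K$ so that this is at most $c_0J$.

If $\nu(u)\ge1/2$, it follows that $\langle u,\bar S_j-S_t\rangle<0$ for some $j$. Otherwise $\|u\|\ge\sqrt{U_J/2}$, and

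$$\langle u,\bar S_{J-1}-S_t\rangle\le2C_0J\sqrt{KU_J}\le C\lambda\|u\|.$$

By homogeneity, $\min_j\langle u,\bar S_j-S_t\rangle\le C\lambda\|u\|$ for every $u\in\mathbb R^d$. The separation theorem gives the distance bound. $\square$

## E Calm Windows

*Proof of Lemma 6.* Apply Lemma 3 at $\tau$ with $y=\lambda$, and Lemma 10 at each $t_j$. Since $J\log K\le C\lambda$, we have $M_{t_j}\le M_\tau+C\lambda$.

For a lower bound, use (18) at time $\tau$ with $x=z_{t_j}$. Calmness of $\tau$ and (20) give

$$M_{t_j}=\Delta(z_{t_j})+q_{t_j}/2\ge M_\tau-C\lambda-C\sqrt{\lambda q_{t_j}}+q_{t_j}/2.$$

The two bounds imply $q_{t_j}\le C\lambda$ and $|M_{t_j}-M_\tau|\le C\lambda$. By (20), there is a universal $C_1$ such that, for all $j<J$,

$$\max_{t\ge t_j}\|x_t-x_{t_j}\|^2\le C_1\lambda U_j,\qquad\sum_{r=t_j}^{n-1}\eta_r|\Delta(x_r)-M_\tau|\le C_1\lambda U_j. \tag{21}$$

Each block has weight at least $U_j/4$. So (21) and convexity prove part 1 if $A_2\ge4C_1$.

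For part 2, let $R=\|x_\tau-p\|$. The definition of $M_\tau$ gives $R^2\ge2A_2\lambda T_\tau$. By (21),

$$R/2\le\|x_r-p\|\le3R/2\qquad(r\ge\tau).$$

Decomposition (3) gives $e_r(p)=\langle b_r,x_r-p\rangle+\zeta_r$, where $\zeta_r$ is $h_r(x_r)-h_r(p)$ minus its conditional mean. When $\|x_r-p\|\le3R/2$, this difference is at most $3R$ in absolute value. Because $h_r\ge0$, its mean absolute value is at most $\Delta(x_r)+\Delta(p)$. Thus

$$|\zeta_r|\le6R,\qquad\mathbb E[\zeta_r^2\mid\mathcal F_r]\le3R\{\Delta(x_r)+\Delta(p)\}.$$

For centered $X$ with $|X|\le1$, we have $\mathbb Ee^X\le e^{\mathbb EX^2}$. Use the resulting exponential supermartingales with parameters $\pm1/(6RH)$. Outside probability $2e^{-\lambda}$, every partial sum starting at $t_j$ satisfies

$$\Big|\sum_r\eta_r\zeta_r\Big|\le\frac1{2H}\sum_{r=t_j}^{n-1}\eta_r\{\Delta(x_r)+\Delta(p)\}+6RH\lambda\le CU_j+6RH\lambda.$$

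The last step uses (21) and $H\ge\max\{M_\tau,\lambda\}$.

Also apply (10) at $t_j$, both to $b_r$ and to $\langle b_r,x_r-x_{t_j}\rangle$. For all $t\ge t_j$, this gives

$$\|S_t\|\le6\sqrt{\lambda U_j},\qquad\Big|\sum_{r=t}^{n-1}\eta_r\langle b_r,x_r-x_{t_j}\rangle\Big|\le C\lambda U_j.$$

Write $x_r-p=(x_r-x_{t_j})+(x_{t_j}-x_n)+(x_n-p)$. The preceding estimates yield

$$\sum_{r=t}^{n-1}\eta_re_r(p)\ge\langle S_t,x_n-p\rangle-C\lambda U_j-CRH\lambda.$$

For $t\in B_j$, the steps from $t$ onward sum to at least $U_j/4$. Sum (4) with comparator $p$ and use (21):

$$\begin{aligned}2\langle x_n-x_t,x_n-p\rangle&=\|x_n-p\|^2-\|x_t-p\|^2+\|x_n-x_t\|^2\\&\le-2\langle S_t,x_n-p\rangle-A_2\lambda U_j/2+C\lambda U_j+CRH\lambda.\end{aligned}$$

The constant $C$ does not depend on $A_2$. Taking $A_2\ge2C$ and using $R\le2\|x_n-p\|$ proves (12). We used $O(J)$ events, each failing with probability at most $2e^{-\lambda}$. $\square$

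## F Step-Size Calculations

**Proof of Corollary 2.** Split $[s,n)$ into consecutive intervals on which $4^{-k-1}\eta_s<\eta_t\le4^{-k}\eta_s$, for $k\ge0$. On each nonempty interval, apply (6) with failure probability $2^{-k-1}\delta$. There $G$ is at most the excess risk at the start of the interval. Using $\log(1+y)\le y/a+\log a$ with $a=2^{k+2}Cd$ gives

$$\Delta_{\rm end}\le(1+2^{-k-2})\Delta_{\rm start}+Cd\,4^{-k}\eta_sL^2\{d+k+\log(1/\delta)\}.$$

The product of the leading factors is less than two. The additive terms sum to at most $Cd\{d+\log(1/\delta)\}L^2\eta_s$. $\square$

**The distance bound in Theorem 8.** Strong convexity gives

$$\mathbb E[\langle g_t,x_t-x^*\rangle\mid\mathcal F_t]\ge\mu\|x_t-x^*\|^2.$$

In particular, $\|x_t-x^*\|\le L/\mu$. For $t\ge2$, set

$$V_t=\frac{\mu\|x_t-x^*\|^2}{\eta_{t-1}L^2},\qquad c_t=\frac{\mu\eta_{t-1}}2\le\frac12.$$

Both schedules have $\eta_1=1/\mu$ and $\eta_t^{-1}-\eta_{t-1}^{-1}\le\mu$. Hence $V_2\le1$, and the projection inequality gives

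$$V_{t+1}\le(1-2c_t)V_t+2c_t+\chi_t.$$

Here $\chi_t$ is the conditionally centered version of $-2\mu\langle g_t,x_t-x^*\rangle/L^2$. By Hoeffding's lemma it has variance proxy $8c_tV_t$. Therefore

$$\mathbb E[e^{V_{t+1}/4}\mid\mathcal F_t]\le\exp\{(1-c_t)V_t/4+c_t/2\}.$$

Jensen's inequality and induction give $\mathbb Ee^{V_t/4}\le e^{1/2}$. Markov's inequality then gives $V_s\le2+4\log(2/\delta)$ with probability at least $1-\delta/2$. $\square$

## G Scope and Literature Audit

The argument builds on the following earlier ideas.

- Counting objective levels by obtuse terminal displacements is due to Beretta et al. (2026b). The suffix conversion for decreasing steps, and the parity split in the form we follow, appear in Dewasurendra (2026). For exact subgradients, their linear dimension bounds are better than ours.
- The closest stochastic work is arXiv:2612.11644, which treats the learning model with constant steps. We claim no improvement on its dimension dependence in that case.
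- Moreau envelopes are established potentials for stochastic subgradient methods (Davis and Drusvyatskiy, 2019). Here the envelope parameter is the remaining step mass.
- Lemma 5 is a variant of results on a random walk absorbing the origin into its convex hull (Eldan, 2014; Tikhomirov and Youssef, 2017). It allows block averages and arbitrary bounded centered increments.
- Lemma 9 is a standard degree-two linear programming bound for spherical codes (Delsarte et al., 1977). Distance tails like the one in Appendix F appear in Harvey et al. (2019).

The contribution is the stochastic conversion for varying steps, together with the optimal horizon rates it gives for the standard decreasing schedules in every fixed dimension.
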